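# A COUNTING METHOD FOR NONLINEAR EQUATIONS UNDER INWARD BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

Many existence problems of analysis and economics ask for a solution of

$$0\in F(x),\qquad x\in\Omega, \tag{*}$$

where Ω is a compact set in a Hausdorff locally convex space $X$, and $F$ is an upper semi-continuous mapping whose values are nonempty convex compact sets in $X$ or in its dual. The main result of Tuy [14] (Theorems 6 and 6\*) compares $F$ with a mapping $G$ of the same kind, defined on a convex compact set $C\supset\Omega$ and without zeros outside Ω. Suppose that $G$ satisfies the inward boundary condition on $C$ or, in the dual case, that $C$ affinely spans $X$ and $G$ satisfies the inward\* condition. Then either (\*) has a solution interior to Ω, or a convex combination of $F$ and $G$ has a zero on the boundary of Ω. The proof in [14] uses a pivoting algorithm from earlier papers, two extensions of the mapping to a simplex, and a scheme of finite-dimensional approximation.

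For the inward condition, the shortest route known to us is the classical one, which goes back to Browder [4] and Fan [5] (see also [2], [7]). One separates 0 from the values of the mapping, glues the separating functionals by a partition of unity, and applies a variational or minimax inequality. That inequality rests on Brouwer's theorem or an equivalent; see [6] for a recent account. Since Brouwer's theorem is a special case of the result, the difficulty lies in its proof. A particularly elementary one, due to Petri and Voorneveld [9], starts from a lemma on linear orders related to the primitive sets of Scarf [10] and Tuy [13]. The lemma is proved in [9] by following a path, and by Ivanov [8] by counting cells and faces. Both proofs need a case analysis of neighbouring configurations, followed by estimates on a grid in a simplex.

In the present paper we prove both of Tuy's theorems in full, assuming only compactness and elementary convexity. There are two simplifications. First, the lemma on orders is obtained by counting pairs of nested subsets, so that neighbours never have to be considered (Lemma 1). Second, the lemma is applied in $C$ itself, the orders being given by the separating functionals plus a small quadratic term. This term forces the selected points to coincide. Consequently no simplex, triangulation, pivoting rule, partition of unity or previous fixed point theorem is needed. As far as we know, these two arguments are new. We deal with the existence statements of [14] and do not propose a faster algorithm.

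All spaces are real. We write $X^*$ for the dual of $X$, and $co$, $\overline{co}$, $aff$ for the convex, closed convex and affine hulls. The interior $int$ and the boundary $\partial$ are taken in $X$. For a convex set $C$ and $x\in C$ we put, as in [14],

$$I_C(x)=\overline{\bigcup_{\lambda\ge0}\lambda(C-x)},\qquad N_C(x)=\{v\in X^*:\ (\forall y\in C)\ \langle v,y-x\rangle\ge0\}.$$

The algebraic boundary $\partial_aC$ consists of the points $x\in C$ for which some line through $x$ contains points outside $C$ arbitrarily near $x$. A multivalued mapping $H$, possibly with empty values, is upper semi-continuous if $\{x: H(x)\subset W\}$ is open in its domain for every open set $W$.

We use the separation theorem in two standard forms. Two disjoint nonempty convex sets in $R^k$ can be separated by a nonzero linear functional. In a Hausdorff locally convex space, a closed convex set can be strictly separated from any point outside it by a continuous linear functional; in particular, $X^*$ distinguishes the points of $X$. Recall also that the dual of $X^*$ in the weak\* topology is $X$.

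## §1. FINITE COVERINGS OF A CONVEX COMPACT SET

Both boundary conditions will be handled by the following statement.

**Theorem 1.** Let $C$ be a nonempty convex compact set in a Hausdorff locally convex space $X$. Let $A_1,\dots,A_n$ be closed subsets of $C$ covering $C$, and let $v_1,\dots,v_n\in X^*$. Then there is a point $x\in C$ such that

$$co\{v_i:\ x\in A_i\}\cap N_C(x)\ne\emptyset. \tag{1.1}$$

This is a special case of Browder's variational inequality [4]. We shall prove it directly, by means of two lemmas.

### 1. Counting nested subsets.

Let $T$ be a nonempty finite set, and suppose that each $x\in T$ has its own linear order $\le_x$ on $T$. For a nonempty set $R\subset T$, let $\tau_R(x)$ denote the largest element of $R$ in the order $\le_x$.

**Lemma 1** (Petri and Voorneveld [9]). There is a nonempty set $S\subset T$ such that $\tau_S(S)=S$ and

$$(\forall y\in T)(\exists x\in S)\qquad \tau_S(x)\le_x y. \tag{1.2}$$

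**Proof.** We count the pairs $(S,R)$ satisfying

$$\emptyset\ne S\subset R\subset T,\qquad \tau_R(S)=S.$$

Fix a nonempty $R$. As a mapping of the finite set $R$ into itself, $\tau_R$ has $k\ge1$ disjoint cycles, fixed points included. The subsets which it maps onto themselves are exactly the unions of cycles. So $R$ occurs in $2^k-1$ pairs, an odd number. Since there are $2^{|T|}-1$ sets $R$, the total number of pairs is odd.

Hence some $S$ occurs in an odd number of pairs. In any such pair $(S,R)$ we have $\tau_R(x)\in S$, and so $\tau_R(x)=\tau_S(x)$, for all $x\in S$. Therefore $\tau_S(S)=S$, and $R$ is contained in

$$S'=\{y\in T:\ (\forall x\in S)\ \ y\le_x\tau_S(x)\}.$$

Conversely, if $S\subset R\subset S'$, then $\tau_R=\tau_S$ on $S$, and the pair $(S,R)$ is counted. Thus $S$ occurs in exactly $2^{|S'\setminus S|}$ pairs. This number being odd, $S'=S$.

Now (1.2) holds for $y\notin S$ because $y\notin S'$, and for $y\in S$ because $y=\tau_S(x)$ for some $x\in S$. □

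**Remark.** The cycles above are Gale's top trading cycles [12]. Parity counts in which all but the desired objects contribute an even power of 2 are known in other problems; see [3] and Grinberg's argument reported in [1].

### 2. Passage to a compact set.

The next lemma is akin to the limiting step in Scarf's theorem on the core [11].

**Lemma 2.** Let $C$ be a nonempty compact space covered by closed sets $A_1,\dots,A_n$, and let $g_1,\dots,g_n$ be continuous real functions on $C$. Then there are $x_1,\dots,x_n\in C$ such that for every $y\in C$

$$(\exists i)\qquad x_i\in A_i\quad\text{and}\quad g_i(y)\ge\max_j g_i(x_j). \tag{1.3}$$

**Proof.** For each $y$, condition (1.3) defines a closed subset of the compact space $C^n$. So it is enough to satisfy (1.3) for all $y$ in a given nonempty finite set $T\subset C$.

For each $i$, order $T$ by increasing values of $g_i$, breaking ties arbitrarily. Give each $x\in T$ a label $i$ such that $x\in A_i$, and let $\le_x$ be the $i$-th order. Take $S$ from Lemma 1. Since $\tau_S$ is one-to-one on $S$ and $\tau_S(x)$ depends only on the label of $x$, the points of $S$ have distinct labels. Let $x_i$ be the point of $S$ with label $i$, or any point of $S$ if that label does not occur in $S$.

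Given $y\in T$, take $x$ as in (1.2) and let $i$ be its label. Then $x_i=x\in A_i$, and $g_i(y)\ge g_i(\tau_S(x))\ge g_i(x_j)$ for every $j$. □

**Proof of Theorem 1.** We claim that some $(x_1,\dots,x_n)\in C^n$ satisfies, for all $w\in X^*$, $y\in C$ and $\varepsilon>0$,

$$\langle w,x_1\rangle=\dots=\langle w,x_n\rangle, \tag{1.4}$$

$$(\exists i)\qquad x_i\in A_i\quad\text{and}\quad\langle v_i,y-x_i\rangle\ge-\varepsilon. \tag{1.5}$$

Each of these conditions defines a closed subset of $C^n$. By compactness it suffices to satisfy (1.4) for finitely many functionals $w_1,\dots,w_k$, together with (1.5) for one $\varepsilon$ and all $y$. Put

$$q(x)=\delta\sum_{s=1}^k\langle w_s,x\rangle^2,$$

where $\delta>0$ is so small that $q\le\varepsilon$ on $C$, and apply Lemma 2 with $g_i=v_i+q$. Since $0\le q\le\varepsilon$ on $C$, (1.3) implies (1.5). Next use (1.3) at the point $b=\frac1n\sum_jx_j\in C$. For some $i$ it gives

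$$g_i(b)\ \ge\ \frac1n\sum_j g_i(x_j)\ =\ g_i(b)+\frac1n\sum_j q(x_j-b),$$

the equality holding because $v_i$ is linear and $q$ is a quadratic form. Hence $q(x_j-b)=0$ for all $j$, which gives (1.4) for $w_1,\dots,w_k$. The claim is proved.

By (1.4), all the $x_j$ are equal to one point $x$. Let $J=\{i: x\in A_i\}$. By (1.5), the convex set

$$\{(\langle v_i,y-x\rangle)_{i\in J}:\ y\in C\}\subset R^J$$

contains no vector with all coordinates negative. Separating it from the open negative orthant, we obtain numbers $\lambda_i\ge0$ $(i\in J)$, with sum 1, such that $\sum_{i\in J}\lambda_i\langle v_i,y-x\rangle\ge0$ for all $y\in C$. Thus $\sum_{i\in J}\lambda_iv_i\in N_C(x)$. □

## §2. EQUATIONS IN LOCALLY CONVEX SPACES

### 1. Equations in a convex compact set.

**Definition** ([14]). A multivalued mapping $H$ from $C$ into $X$ satisfies the *inward* boundary condition if

$$(\forall x\in\partial_aC)(\forall v\in N_C(x))(\exists u\in H(x))\qquad\langle v,u\rangle\ge0. \tag{2.1}$$

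A multivalued mapping $H$ from $C$ into $X^*$ satisfies the *inward\** boundary condition if

$$(\forall x\in\partial_aC)(\forall u\in I_C(x))(\exists v\in H(x))\qquad\langle v,u\rangle\ge0. \tag{2.2}$$

**Theorem 2.** Let $C$ be a nonempty convex compact set in a Hausdorff locally convex space $X$, and let $H$ be an upper semi-continuous mapping from $C$ into $Y$ with nonempty values. Assume one of the following:

a) $Y=X$ and $H$ satisfies (2.1);

b) $Y=X^*$ with the weak\* topology, $aff\,C=X$, and $H$ satisfies (2.2).

Then $0\in\overline{co}\,H(x)$ for some $x\in C$.

**Proof.** Suppose not. We begin as in the classical argument. For each $z\in C$, some continuous linear functional on $Y$ is negative on $H(z)$. By upper semi-continuity, it is negative on $H(x)$ for all $x$ in a closed neighbourhood of $z$ in $C$. Finitely many of these neighbourhoods, $A_1,\dots,A_n$, cover $C$. Let $p_1,\dots,p_n$ be the corresponding functionals; they belong to $X^*$ in case a) and to $X$ in case b). Setting $P(x)=co\{p_i: x\in A_i\}$, we have for every $x\in C$:

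$$\text{each } p\in P(x) \text{ is negative on } H(x), \text{ and in particular } p\ne0. \tag{2.3}$$

*I. Case $Y=X$.* Theorem 1 gives $x\in C$ and $p\in P(x)\cap N_C(x)$. As $p\neq0$, there is $u$ with $\langle p,u\rangle<0$. Then $x+\lambda u\notin C$ for all $\lambda>0$, so $x\in\partial_aC$. Now (2.1), with $v=p$, contradicts (2.3).

*II. Case $Y=X^*$.* We pass to a ball by a radial mapping, a device also used in [14]. Since $aff\,C=X$, there are affinely independent points $c_0,\dots,c_k\in C$ such that the linear hull $E$ of the vectors $c_j-c_0$ contains all the $p_i$. Let $\omega$ be the barycentre of these points. Then

$$K=\{z\in E:\ \omega+z\in C\}$$

is a convex compact neighbourhood of 0 in $E$. Its gauge $\gamma$ is therefore continuous, and $K=\{\gamma\le1\}$. Identify $E$ with its dual by a scalar product, and take a closed ball $B\subset E$, centred at 0, containing $K$ in its interior. The formula

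$$r(z)=\omega+\frac{z}{\max\{1,\gamma(z)\}}$$

defines a continuous mapping of $B$ into $C$.

Apply Theorem 1 in $E$ to the ball $B$, the sets $r^{-1}(A_i)$ and the vectors $p_i$. We obtain $z\in B$ and $p\in P(x)\cap N_B(z)$, where $x=r(z)$. Since $p\ne0$, the point $z$ lies on the boundary sphere of $B$, and $p=-tz$ with $t>0$. Hence $\gamma(z)>1$ and $x=\omega+z/\gamma(z)$. It follows that $x+\lambda z\notin C$ for all $\lambda>0$, so $x\in\partial_aC$, and that

$$p=t\gamma(z)(\omega-x)\in I_C(x).$$

Now (2.2), with $u=p$, contradicts (2.3). □

### 2. Equations in an arbitrary compact set.

Cases a) and b) of the next theorem are Theorems 6 and 6\* of [14]. (In Theorem 6\* the range of $G$ is printed as $X$; the inward\* condition shows that $X^*$ is meant.)

**Theorem 3.** Let $C$ be a nonempty convex compact set in a Hausdorff locally convex space $X$, and let $\Omega\subset C$ be compact. Let $F$ and $G$ be upper semi-continuous mappings into $Y$ with convex compact values, defined on Ω and on $C$ respectively. Suppose that $F(x)\ne\emptyset$ for $x\in\Omega$, that $0\notin G(x)\ne\emptyset$ for $x\in C\setminus\Omega$, and that one of the following holds:

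a) $Y=X$ and $G$ satisfies the inward boundary condition;

b) $Y=X^*$ with the weak\* topology or a finer locally convex one, $aff\,C=X$, and $G$ satisfies the inward\* boundary condition.

Then there is $\bar x\in\Omega$ such that

1) either $\bar x\in int\,\Omega$ and $0\in F(\bar x)$;

2) or $\bar x\in\partial\Omega$ and $0\in\theta F(\bar x)+(1-\theta)G(\bar x)$ for some $\theta\in[0,1]$.

**Proof.** In case b) the hypotheses persist in the weak\* topology, so we use that topology. Following [14], we join the two mappings:

$$H=F\ \text{ on } int\,\Omega,\qquad H=F\cup G\ \text{ on }\partial\Omega,\qquad H=G\ \text{ on } C\setminus\Omega.$$

The values of $H$ are nonempty. The mapping $H$ is upper semi-continuous, because it is the union of $F$ on the closed set Ω and $G$ on the closed set $C\setminus int\,\Omega$. It inherits the boundary condition from $G$, because $\partial_aC$ does not meet $int\,\Omega$. Moreover, $co\,H(x)$ is compact, being the convex hull of at most two convex compact sets.

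By Theorem 2, $0\in co\,H(\bar x)$ for some $\bar x\in C$. The hypothesis on $G$ excludes $\bar x\in C\setminus\Omega$. If $\bar x\in int\,\Omega$, we have 1). If $\bar x\in\partial\Omega$, we have 2), provided that $G(\bar x)\ne\emptyset$.

To check this last point, note that $G$ is nonempty on $\partial_aC$ (take $v=0$ in (2.1) or $u=0$ in (2.2)) and on $C\setminus\Omega$. If $G(\bar x)=\emptyset$, then by upper semi-continuity some convex neighbourhood $U$ of $\bar x$ in $X$ misses both these sets. A segment from $\bar x$ to a point outside $C$ meets $\partial_aC$, so $U\subset C$. Hence $U\subset\Omega$ and $\bar x\in int\,\Omega$. □

**Remark.** For $X=R^n$ the condition $aff\,C=X$ means $int\,C\ne\emptyset$, and we obtain Theorem 4 of [14]. The further choice $\Omega=C$, $G=F$ gives Theorem 3 of [14].

## §3. SOME APPLICATIONS

### 1. Fixed points.

Since no fixed point theorem has been used, the theorem of Kakutani, Fan and Glicksberg, and with it those of Brouwer, Schauder and Tychonoff, are proved along the way.

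**Corollary.** Let $C$ be a nonempty convex compact set in a Hausdorff locally convex space. Every upper semi-continuous mapping $f$ from $C$ into $C$ with nonempty convex compact values has a fixed point.

**Proof.** The mapping $H(x)=f(x)-x$ is upper semi-continuous with nonempty convex compact values. It satisfies (2.1) because $H(x)\subset C-x$. Apply Theorem 2. □

### 2. Approximate fixed points.

For a continuous single-valued mapping in Hilbert space, the method takes a finite form with an explicit error bound.

**Theorem 4.** Let $C$ be a nonempty convex compact set of diameter $d$ in a Hilbert space, and let $f:C\to C$ be continuous, with modulus of continuity $\mu$. Let $T\subset C$ be a finite set such that every point of $C$ is within distance $\varepsilon$ of $T$. Let $\le_x$ order $T$ by increasing distance from $f(x)$, ties being broken arbitrarily, and let $S$ be as in Lemma 1. Then

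$$\|f(a)-a\|\le\varepsilon+2\mu\big(\sqrt{8d\varepsilon}\,\big)\qquad\text{for all } a\in S.$$

**Proof.** Put $\rho(x)=\max_{s\in S}\|s-f(x)\|\le d$. By (1.2), for every $y\in C$ there is $x\in S$ with

$$\|y-f(x)\|\ge\rho(x)-\varepsilon. \tag{3.1}$$

Take $y=(a+b)/2$ with $a,b\in S$. The parallelogram law and (3.1) give

$$\tfrac14\|a-b\|^2\le\rho(x)^2-\|y-f(x)\|^2\le2\varepsilon\rho(x)\le 2d\varepsilon.$$

So $S$ has diameter at most $\sqrt{8d\varepsilon}$. Now take $y=f(a)$. For the corresponding $x\in S$, (3.1) gives $\|a-f(x)\|\le\varepsilon+\|f(a)-f(x)\|$. Hence $\|a-f(a)\|\le\varepsilon+2\|f(a)-f(x)\|$, and the estimate follows. □

The count in Lemma 1 proves only that $S$ exists. To compute it, one may use the path-following procedure of [9].
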